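# Recovering two-block equitable core-periphery ensembles from their spectral density

Claude

*Autonomous unpublished manuscript*

## Abstract

The two eigenvalues of the connectivity matrix of an equitable core-periphery graph need not carry any weight in the limiting spectral density. Yet in the solved family whose peripheral vertices are leaves, both are zeros of the denominator of that density. We show that, for every ensemble with two linked blocks of different degrees, both are poles of the analytically continued resolvent. When both degrees are at least two, we prove that the cavity equations define an irreducible curve, with no genericity assumption, and we list all the poles.

We also solve the inverse problem within the class of two linked blocks of different degrees. The limiting spectral measure determines the connectivity matrix. If the mean degree is at least two, its continuous part suffices, even up to an unknown constant factor. With three blocks, both the pole property and the recovery from the continuous part can fail.

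## Introduction

Equitable graphs, in which the number of neighbours of a vertex in each block is prescribed, are among the few structured sparse networks whose spectrum obeys a finite system of equations [1, 2, 3]. Barucca [4] solved this system for a $k$-regular core with $k'$ leaves attached to each vertex. For $k\ge2$ the continuous density is

$$
\rho(\lambda)\propto\frac{\sqrt{4(k-1)-\varphi^2}}{k^2-\varphi^2}\Big(1+\frac{k'}{\lambda^2}\Big),\qquad \varphi=\lambda-\frac{k'}{\lambda},\quad |\varphi|<2\sqrt{k-1},\tag{1}
$$

and it is proposed there as a benchmark for core-periphery networks. The same work computes, by a separate argument, the two block eigenvalues $\lambda_\pm=k/2\pm\sqrt{k^2/4+k'}$. These are exactly the solutions of $\varphi=k$, so the denominator of (1) already contains them.

We ask whether this persists for an arbitrary periphery, where no formula like (1) is available. We also ask whether the density retains enough information to reconstruct the ensemble. For two communities of equal degree it does not, since the density is then the Kesten–McKay law whatever the connectivity [2].

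The closest earlier work concerns periodic Jacobi matrices on trees, whose resolvents are algebraic functions [5]. Christiansen, Simon and Zinchenko [6, Conjecture 3.4] conjectured that the top eigenvalue of the underlying finite graph, and in the bipartite case also the bottom one, is a pole on a higher sheet. They checked this on solvable examples. A link between positive solutions of the resolvent equations and the Perron eigenvalue appears in [7]. A recent preprint of Watanabe [8] studies the spectral curve of these operators and its antibound poles. We have not compared with its full text, and we claim no priority for the pole at $\lambda_+$ or for the preparatory lemmas, which we prove for completeness.

The eigenvalue $\lambda_-$ of a non-bipartite ensemble lies outside that conjecture. To our knowledge, irreducibility for every admissible choice of the four integer parameters, the resulting list of poles, and the reconstruction theorem are new.

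Section 1 defines the ensemble. Section 2 treats the cavity equations as an algebraic curve. Section 3 contains the two main results, and Section 4 shows what fails with more blocks. Section 5 concludes.

## 1. Equitable graphs

A graph is equitable with connectivity matrix $\mathbf c$ if its vertices are divided into blocks so that every vertex of block $a$ has $c_{ab}$ neighbours in block $b$. The fractions $n_a$ of vertices in the blocks satisfy $n_ac_{ab}=n_bc_{ba}$. We write

$$
d_a=\sum_bc_{ab},\qquad \langle f\rangle=\sum_an_af_a,\qquad \bar d=\langle d\rangle,\qquad \chi=1-\bar d/2 .
$$

The eigenvalues of $\mathbf c$, which we call *block eigenvalues*, belong to the spectrum of every graph of the ensemble.

Large random graphs of the ensemble converge locally to the tree $T$ with connectivity matrix $\mathbf c$. Let $A$ be the adjacency operator of $T$, and $\mu_a$ its spectral measure at a vertex of block $a$. Each $\mu_a$ is symmetric, because $T$ is bipartite. The limiting spectral measure and its resolvent are

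$$
\mu=\sum_an_a\mu_a,\qquad g(z)=\sum_an_a\Delta_a(z),\qquad \Delta_a(z)=\int\frac{d\mu_a(\lambda)}{z-\lambda}.
$$

We call $\lambda\in\mathbb C$ a *pole* of the algebraic function $g$ if some branch of its analytic continuation is unbounded near $\lambda$. The set of poles depends only on $\mu$.

A *core-periphery matrix* is a $2\times2$ matrix of non-negative integers with

$$
c_{12},c_{21}\ge1,\qquad d_1>d_2 .
$$

Block 1 is the core, and the block eigenvalues are $\lambda_+>\lambda_-$. The family solved in [4] is the case $d_2=1$. We have $\bar d\ge2$ unless $d_2=1$ and $c_{11}\le1$, in which case $T$ is finite.

We shall use three moments of $\mu$:

$$
M_2=\bar d,\qquad M_4=2\langle d^2\rangle-\bar d,\qquad M_6=2\langle d^3\rangle+3\langle d\cdot\mathbf cd\rangle-6\langle d^2\rangle+2\bar d .\tag{2}
$$

Here products of vectors are entrywise. To obtain $M_6$, average $\|A^3\delta_o\|^2$ over the root $o$. The vector $A^3\delta_o$ equals $d_o+d_v-1$ at a neighbour $v$ and equals $1$ at distance three. The mean number of vertices at distance three is $\langle(d-1)\cdot\mathbf c(d-1)\rangle$.

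## 2. Analytic continuation with the cavity method

Let $\Delta_a^{(b)}$ be the cavity variance of a vertex of block $a$ with one neighbour in block $b$ removed, and put $r_a=1/\Delta_a$. The cavity equations [1, 4, 9] are exact on $T$ and can be written as

$$
z=r_a+\sum_bc_{ab}\Delta_b^{(a)},\qquad r_a=\frac1{\Delta_a^{(b)}}-\Delta_b^{(a)}\quad\text{if }c_{ab}>0 .\tag{3}
$$

For a core-periphery matrix, set $x=\Delta_1^{(1)}$, $y=\Delta_2^{(2)}$, $\xi=\Delta_2^{(1)}$ and $\eta=\Delta_1^{(2)}$. Then (3) is the case $\kappa_1=\kappa_2=1$ of

$$
r_1=\frac1x-x=\frac1\eta-\xi,\qquad r_2=\frac1y-y=\frac1\xi-\eta,\tag{4}
$$

$$
z=\kappa_1r_1+c_{11}x+c_{12}\xi=\kappa_2r_2+c_{22}y+c_{21}\eta .\tag{5}
$$

If $c_{11}=0$ or $c_{22}=0$, we keep $x$ or $y$ as an auxiliary unknown defined by (4). This does not affect $z$ or $g=n_1/r_1+n_2/r_2$.

For $\kappa_1,\kappa_2>0$, let $\mathcal C_\kappa$ be the set of $(x,y,\xi,\eta)\in(\mathbb C^*)^4$ satisfying these three equations, with $r_1,r_2,z$ regarded as functions on it. Write $\mathcal C=\mathcal C_{(1,1)}$. With $W=\xi\eta$, Eq. (4) gives

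$$
r_1\eta=r_2\xi=1-W.\tag{6}
$$

We identify an irreducible curve in $\mathcal C_\kappa$ with its compact Riemann surface. At a point of such a curve the unknowns may therefore take the values $0$ and $\infty$.

By (6), $r_1$ and $r_2$ vanish together on $\mathcal C_\kappa$. They do so at eight *block points*, given by

$$
x=\epsilon_1,\quad y=\epsilon_2,\quad \xi=1/\eta=t,\qquad \epsilon_1c_{11}+c_{12}t=\epsilon_2c_{22}+c_{21}/t,
$$

where $\epsilon_1,\epsilon_2\in\{\pm1\}$. For each pair of signs there is one positive and one negative root $t$. The corresponding values of $z$ are the two roots of

$$
(\lambda-\epsilon_1c_{11})(\lambda-\epsilon_2c_{22})=c_{12}c_{21}.\tag{7}
$$

For $\epsilon_1=\epsilon_2=1$ we denote these points by $P_+$, where $t>0$ and $z=\lambda_+$, and $P_-$, where $t<0$ and $z=\lambda_-$.

**Lemma 1.** *At a block point, $\mathcal C$ is a smooth curve with local coordinate $s=1-W$, and*

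$$
x=\epsilon_1-\frac{ts}2+O(s^2),\qquad y=\epsilon_2-\frac{s}{2t}+O(s^2).\tag{8}
$$

*If $\lambda$ is the value of $z$ there, then $g\to\infty$ and $(z-\lambda)g\to\chi$ as $s\to0$.*

*Proof.* We have $\eta=(1-s)/\xi$, $r_1=s\xi/(1-s)$ and $r_2=s/\xi$. Near the block point, $x$ and $y$ are analytic functions of $r_1$ and $r_2$, with derivative $-1/2$ at zero. So (5) becomes one equation in $(s,\xi)$, whose $\xi$-derivative at $(0,t)$ is $c_{12}+c_{21}/t^2>0$. The implicit function theorem gives smoothness and (8). Moreover $sg\to n_1/t+n_2t\neq0$.

Differentiating (5) at $s=0$ gives

$$
z'=c_{12}\xi'+\Big(1-\frac{c_{11}}2\Big)t=-\frac{c_{21}\xi'}{t^2}+\Big(1-\frac{c_{22}}2-c_{21}\Big)\frac1t .
$$

Multiply the first expression by $n_1/t$, the second by $n_2t$, and add. The terms in $\xi'$ cancel because $n_1c_{12}=n_2c_{21}$, leaving $(n_1/t+n_2t)z'=\chi$. ∎

**Lemma 2.** *For any $\kappa_1,\kappa_2>0$, the set $\mathcal C_\kappa$ has exactly one branch along which all four unknowns tend to zero. The irreducible curve containing this branch passes through $P_+$.*

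*Proof.* Along such a branch $z\to\infty$. With $\zeta=1/z$, the system is equivalent to four equations of the form

$$
\text{unknown}=\frac{\kappa_a\zeta}{1-\zeta L},
$$

where each $L$ is a real linear form in the unknowns. By the implicit function theorem there is exactly one small solution. It is real for real $\zeta$, and each unknown equals $\kappa_a\zeta+O(\zeta^2)$. Let $P_\infty$ be the point $\zeta=0$ of the irreducible curve containing it.

Complex conjugation acts on this compact Riemann surface, and its fixed points form finitely many disjoint circles. Follow the circle through $P_\infty$ in the direction $\zeta>0$, for as long as $x,y,\xi,\eta,r_1,r_2$ all remain positive and finite. These functions are negative on the other side of $P_\infty$, so the arc ends at a point $P\ne P_\infty$. On the arc we have $x,y,W<1$.

Suppose $z(P)=\infty$. At a point of the arc where $r_1\le r_2$, Eq. (6) gives $\xi\le\eta$. Hence $\xi<1$ and $z\le\kappa_1r_1+d_1$. The case $r_2\le r_1$ is symmetric, so $\min(r_1,r_2)\to\infty$. Since $x,\eta<1/r_1$ and $y,\xi<1/r_2$, all four unknowns tend to zero. Then $P=P_\infty$, a contradiction.

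So $z(P)$ is finite. By positivity and (5), all six functions are finite at $P$, and by (4) the four unknowns are non-zero there. Since the arc ends at $P$, some $r_a$ vanishes. Thus $P$ is a block point with positive coordinates, that is, $P=P_+$. ∎

Let $X\subset\mathcal C$ be the curve of Lemma 2 for $\kappa=(1,1)$. It contains the physical solution, whose cavity variances vanish as $z\to\infty$. The branches of $g$ are therefore its restrictions to the sheets of $z:X\to\mathbb P^1$. The poles are the finite values of $z$ at points of $X$ where $g=\infty$.

**Lemma 3.** *For every core-periphery matrix, each pole of $g$ is a root of one of the equations (7) or one of the numbers $\pm c_{11},\pm c_{22}$. The largest pole is $\lambda_+$, and $(z-\lambda_+)g\to\chi$ on every branch that is unbounded there.*

*Proof.* At a pole some $r_a$ vanishes, say $r_1$. Then $x=\pm1$, and $\xi$ is finite by (5). If $\xi\ne0$, then $\eta=1/\xi$ and we are at a block point. If $\xi=0$, then $z=\pm c_{11}$. The case $r_2=0$ is symmetric.

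The roots of (7) are real and at most $\lambda_+$, and $\lambda_+>\max(c_{11},c_{22})$. Lemmas 1 and 2 give the remaining claims. ∎

## 3. Inverse spectral theory of equitable core-periphery graphs

Positivity connects the physical solution with $P_+$, but it says nothing about the other solutions. To reach them we show that a second component of $\mathcal C$ would carry a rational function of impossibly small degree.

**Theorem 1.** *Let $\mathbf c$ be a core-periphery matrix with $d_2\ge2$.*

1. *The set $\mathcal C$ is an irreducible curve. In other words, every solution of (4)–(5) with $\kappa=(1,1)$ is an analytic continuation of the physical one.*
2. *The set of poles of $g$ consists of the roots of the four equations (7), the numbers $\pm c_{22}$ and, except when $c_{21}=c_{22}=1$, the numbers $\pm c_{11}$.*

*In particular, $\lambda_-$ is a simple pole of a branch of $g$, with residue $1-\bar d/2$.*

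*Proof of part 1.* The set $\mathcal C$ is defined by three equations in four unknowns, so each of its points lies on an irreducible curve contained in it. Suppose that $Y\subset\mathcal C$ is such a curve and $Y\ne X$.

*Step 1: two symmetries.* Changing the sign of all unknowns preserves $\mathcal C$. It also preserves $X$, by the uniqueness in Lemma 2. Since $\pm P_+$ are smooth points of $\mathcal C$ lying on $X$, the curve $Y$ passes through neither.

Next consider

$$
\tau(x,y,\xi,\eta)=(1/x,\,1/y,\,1/\eta,\,1/\xi).
$$

Denote the new quantities by primes. Then $r_a'=-r_a$, and

$$
x=x'+r_1',\qquad \xi=\xi'+r_1',\qquad y=y'+r_2',\qquad \eta=\eta'+r_2' .
$$

Substitution in (5) shows that $\tau$ maps $\mathcal C$ onto $\mathcal C_{(d_1-1,\,d_2-1)}$ and preserves $z$. It also fixes $P_+$. Both new parameters are positive, because $d_2\ge2$. By Lemma 2, neither $Y$ nor $\tau Y$ has a point at which all four unknowns vanish.

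*Step 2: an identity.* Put $R=xy/W$ and $V=x/y$. By (4) and (6),

$$
\Big(\frac1x-x\Big)\Big(\frac1y-y\Big)=r_1r_2=\frac{(1-W)^2}W .
$$

This is equivalent to each of

$$
V+\frac1V+W+\frac1W=RW+\frac1{RW}+2,\tag{9}
$$

$$
(x-y)^2=(R-1)(RW^2-1).\tag{10}
$$

*Step 3: at a point of $Y$ where $R\ne0,\infty$, also $W,V\ne0,\infty$.* Suppose $W=0$ there. Then $xy=0$, and $x-y$ is finite by (10). So $x$ and $y$ are finite and one of them vanishes. This step is symmetric in the two blocks, so assume $x=0$. Then $r_1=\infty$, and $\eta=0$ by (6).

If $y=0$ too, then likewise $\xi=0$, which Step 1 excludes. Otherwise $r_2$ is finite, and the second expression in (5) shows that $z$ is finite. Multiplying the first expression by $\eta$ gives

$$
\eta z=\kappa_1(1-W)+c_{11}x\eta+c_{12}W .
$$

At our point this reads $0=\kappa_1$, a contradiction.

The argument holds for all positive $\kappa$, so it applies to $\tau Y$ as well. Since $\tau$ inverts both $R$ and $W$, this excludes $W=\infty$. Finally, (9) gives $V\ne0,\infty$.

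*Step 4: on $Y$, the equation $R=1$ can hold only at $P_-$ and $-P_-$, and these roots are simple.* Where $R=1$, Step 3 and (9) give $V=1$. Thus $x=y$ is finite and non-zero, $W=x^2$, and $r_1=r_2$.

If $W\neq1$, then (6) gives $\xi=\eta=x$. Eq. (5) then gives $d_1x=d_2x$, contrary to $d_1>d_2$.

Hence $W=1$ and $x=y=\pm1$. By (5), $c_{12}\xi-c_{21}\eta$ is finite, and $\xi\eta=1$, so $\xi$ and $\eta$ are finite. We are at a block point with $\epsilon_1=\epsilon_2$, which by Step 1 must be $\pm P_-$. At $P_-$, Eq. (8) gives

$$
R=1-\frac{(t-1)^2}{2t}\,s+O(s^2).
$$

The linear term is non-zero since $t<0$. The same holds at $-P_-$ by symmetry.

*Step 5: the contradiction.* Suppose $R$ is constant on $Y$. By Step 3, $W$ and $V$ have no poles and are constant too. Then $x,y,r_1,r_2$ are constant. The $r_a$ are non-zero, since there are only finitely many block points. By (6), $\xi$ and $\eta$ are also constant, so $Y$ is not a curve.

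Thus $R$ is non-constant, and by Step 4 it has degree one or two. If the degree is one, $V$ and $W$ are rational functions of $R$. If it is two, $Y$ contains both smooth points $\pm P_-$, so $-Y=Y$. The change of sign is then the non-trivial deck transformation of $R$. It fixes $V$ and $W$, which are again rational functions of $R$.

By Step 3 these rational functions have zeros and poles only at $0$ and $\infty$. By Step 4 they equal $1$ at $R=1$. So $W=R^i$ and $V=R^j$ for some integers $i,j$. Also $i\neq0$, because $1-W$ is a local coordinate at $\pm P_-$. Now (9) becomes the identity

$$
R^j+R^{-j}+R^i+R^{-i}=R^{i+1}+R^{-i-1}+2 .
$$

Comparing constant terms gives $j=0$. What remains requires $|i|=|i+1|$, which is impossible for an integer. Therefore $\mathcal C=X$.

*Proof of part 2.* All eight block points lie on $X$, so by Lemma 1 all roots of (7) are poles. Since $\bar d>2$, we have $\chi\ne0$, and the pole at each block point is simple with residue $\chi$. By Lemma 3 it remains to consider $\pm c_{11}$ and $\pm c_{22}$.

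Work in $\mathcal C_\kappa$ with $\kappa_2\neq c_{21}$. Take $y$ near $0$ and $W$ near $W_0=\kappa_2/(\kappa_2-c_{21})$, noting that $W_0\ne0,1$. Define

$$
\xi=\frac{(1-W)y}{1-y^2},\qquad \eta=\frac W\xi,\qquad r_1=\frac{(1-W)\xi}W,
$$

and let $x$ be the root of $1/x-x=r_1$ near a chosen sign $\epsilon_1$. Then (4) holds, and (5) multiplied by $\xi$ reads

$$
\kappa_2(1-W)+c_{21}W=\xi\,(\kappa_1r_1+c_{11}x+c_{12}\xi-c_{22}y).
$$

The right side is analytic in $(y,W)$ and vanishes at $y=0$. The implicit function theorem gives a branch along which $r_1\to0$, $r_2\to\infty$ and $z\to\epsilon_1c_{11}$.

If $c_{21}\ne1$, use this with $\kappa=(1,1)$. If $c_{22}\ne1$, use it with $\kappa=(d_1-1,d_2-1)$ and transport the branch by $\tau$. In either case the branch lies on $X$ by part 1, so $\pm c_{11}$ are poles. Exchanging the blocks shows that $\pm c_{22}$ are poles, because $d_1\ge3$ excludes $c_{11}=c_{12}=1$.

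Finally let $c_{21}=c_{22}=1$, so that $z=1/\xi+y=1/y+\eta$. At a point with $r_1=\xi=0$ we have $\eta=\infty$. A finite value of $z$ would then force both $y=\infty$ and $y=0$. Hence the case $r_1=\xi=0$ in the proof of Lemma 3 does not occur. ∎

For example, the matrix $\begin{pmatrix}4&3\\2&3\end{pmatrix}$ has block eigenvalues $6$ and $1$. Its poles are $\pm6$, $\pm1$, $(\pm1\pm\sqrt{73})/2$, $\pm4$ and $\pm3$.

The numbers $\lambda_\pm$ are also poles in the remaining case $d_2=1$. For $k=c_{11}\ge2$ this follows from (1), since the density is a constant multiple of the difference of two branches of $g$. For $k\le1$ the tree is finite and $\lambda_\pm$ are atoms of $\mu$.

We now turn to reconstruction. Formula (1) is normalized in [4] after discarding the zero eigenvalues. It is therefore natural to allow the atoms and the normalization to be unknown.

**Theorem 2.** *Let $\mathbf c$ and $\mathbf c'$ be core-periphery matrices.*

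1. *If their limiting spectral measures are equal, then $\mathbf c=\mathbf c'$. In fact $M_2$, $M_4$, $M_6$ and the largest pole of $g$ determine the matrix.*
2. *If both have mean degree at least two, and the continuous parts of their limiting spectral measures are proportional, then $\mathbf c=\mathbf c'$.*

*Proof of part 1.* The largest pole is $\lambda_+$ by Lemma 3, and (2) gives $\bar d$ and $\langle d^2\rangle$. Since $d=\mathbf c\mathbf 1$, the Cayley–Hamilton theorem yields

$$
\mathbf cd=(\lambda_++\lambda_-)\,d-\lambda_+\lambda_-\mathbf 1.\tag{11}
$$

Averaging, and using $\langle\mathbf cd\rangle=\langle d^2\rangle$, we get

$$
(\lambda_+-\bar d)(\bar d-\lambda_-)=\langle d^2\rangle-\bar d^{\,2}>0 .\tag{12}
$$

This determines $\lambda_-$. Then (11) gives $\langle d\cdot\mathbf cd\rangle$, and $M_6$ gives $\langle d^3\rangle$.

A distribution on two points is determined by its first three moments, so $d_1$ and $d_2$ are known. Finally, $\mathbf c\mathbf 1=d$ and (11) specify $\mathbf c$ on the basis $\{\mathbf 1,d\}$.

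*Proof of part 2.* We show that the normalized continuous part $\nu$ determines $\mu$.

*The possible atoms.* We use the following theorem of Aomoto [10], in the form given in [11]. Let $G$ be a finite connected graph on $N$ vertices, and let $\lambda$ be an eigenvalue of its universal cover. Let $U$ be the set of vertices of $G$ above which some square-summable $\lambda$-eigenfunction is non-zero. Then $U$ induces a forest, $\lambda$ is an eigenvalue of each component of that forest, and

$$
\mu(\{\lambda\})=\frac{\#\{\text{components of }U\}-|\partial U|}N ,
$$

where $\partial U$ is the set of vertices outside $U$ adjacent to it.

Take $G$ connected with connectivity matrix $\mathbf c$. The automorphisms of $T$ act transitively on each block, so $U$ is a union of blocks. Since $\bar d\ge2$, the graph $G$ is not a forest. Hence $U$ is a single block $a$, with $c_{aa}\le1$.

If $b$ is the other block, the atom has mass $n_a/(1+c_{aa})-n_b>0$. This forces $c_{ab}<c_{ba}$, hence $d_a\le d_b$, so $a=2$. Therefore $\mu$ has a continuous part of mass $\omega>0$. If $\omega<1$, then $c_{12}>c_{21}$ and one of two cases holds:

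- **(A)** $c_{22}=0$, and the only atom is at $0$;
- **(B)** $c_{22}=1$, and there are two equal atoms at $\pm1$.

*In case (A), $0\notin\operatorname{supp}\nu$.* Write $A=\begin{pmatrix}A_1&B\\B^*&0\end{pmatrix}$ and root $T$ in the core. Each peripheral vertex has a core parent and $c_{21}-1$ core children. Each core vertex has at least $c_{12}-1$ peripheral children. Splitting $B^*f$ into the contributions of parents and of children gives

$$
\|B^*f\|\ge\big(\sqrt{c_{12}-1}-\sqrt{c_{21}-1}\big)\|f\| ,
$$

which is the familiar gap of the biregular tree [12]. The operator $A$ vanishes on $0\oplus\ker B$. On the orthogonal complement its two off-diagonal blocks are invertible, so $A$ is invertible there. Thus $0$ is an isolated point of the spectrum.

*In case (B), $0\in\operatorname{supp}\nu$.* Otherwise $0\notin\operatorname{supp}\mu$. By symmetry of $\mu_a$ we then have $\Delta_a\sim-\gamma_az$ as $z\to0$, with $\gamma_a>0$. Let $z\to0$ along the imaginary axis. Since $r_1,r_2\to\infty$, each of $x,y,W$ tends to $0$ or $\infty$. Dividing (5) by $r_1$ gives

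$$
\frac z{r_1}=1+c_{11}\frac{x^2}{1-x^2}+c_{12}\frac W{1-W}.
$$

The left side tends to $0$, and each fraction on the right tends to $0$ or $-1$. As $c_{12}\ge2$, we must have $W\to0$, $c_{11}=1$ and $x\to\infty$. Dividing (5) by $r_2$ then gives $y\to\infty$.

Now (5) reads $z=1/x+c_{12}\xi=1/y+c_{21}\eta$. Here $1/x\sim-\Delta_1$, $\xi\sim\Delta_2$, $1/y\sim-\Delta_2$ and $\eta\sim\Delta_1$. Therefore

$$
1=\gamma_1-c_{12}\gamma_2,\qquad 1=\gamma_2-c_{21}\gamma_1 .
$$

The sum of the right sides is not positive, a contradiction.

*The missing mass.* Let $\tilde g$ be the resolvent of $\nu$. Then $g-\omega\tilde g$ is a rational function with poles only in $\{0,\pm1\}$, while $\lambda_+>\bar d\ge2$ by (12). By Lemma 3, the largest pole of $\tilde g$ is $\lambda_+$, and $(z-\lambda_+)\tilde g\to\chi/\omega$ on any branch unbounded there. So $\nu$ determines $\chi/\omega$.

It also determines $\theta=\int\lambda^2d\nu$. In all cases $\bar d=\omega\theta+(1-\omega)e$, where $e=1$ in case (B) and $e=0$ otherwise. Hence

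$$
\frac{2\chi}\omega+\theta-2=(2-e)\,\frac{1-\omega}\omega .\tag{13}
$$

The left side depends only on $\nu$. If it vanishes, then $\omega=1$ and $\mu=\nu$. If it does not, we distinguish (A) from (B) by checking whether $0\in\operatorname{supp}\nu$, and (13) gives $\omega$. In either event $\mu$ is determined, and part 1 applies. ∎

## 4. Equitable graphs with more blocks

Two blocks is the exact limit for the pole property and for recovery from the continuous part, even when all block degrees are distinct.

**Three blocks with proportional densities.** Take a $(4,2)$-biregular graph with biadjacency matrix $B$. Attach one leaf to every vertex of the first side, or alternatively to every vertex of the second. The connectivity matrices are

$$
\begin{pmatrix}0&4&1\\2&0&0\\1&0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&4&0\\2&0&1\\0&1&0\end{pmatrix},
$$

with degrees $(5,2,1)$ and $(4,3,1)$.

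Both graphs are bipartite, and the side carrying the leaves is one colour class. On that class the squared adjacency matrix is $BB^{\mathsf T}+I$ or $B^{\mathsf T}B+I$, respectively. The two spectra therefore agree, with multiplicities, outside $\{0,\pm1\}$. In the limit the continuous parts are proportional. They are non-zero because the biregular tree has a continuous part [12].

**Three blocks with a block eigenvalue that is not a pole.** Label the blocks $0,1,2$ and take

$$
\mathbf c=\begin{pmatrix}0&1&2\\2&0&0\\4&0&0\end{pmatrix},\qquad n=\big(\tfrac12,\tfrac14,\tfrac14\big).
$$

Zero is a block eigenvalue. For $j=1,2$, Eq. (3) gives $\Delta_j^{(0)}/r_0=\Delta_0^{(j)}/r_j$, and hence

$$
z\Big(\frac{n_0}{r_0}-\frac{n_1}{r_1}-\frac{n_2}{r_2}\Big)=n_0-n_1-n_2=0 .
$$

Thus $g=1/r_0$. With $\varepsilon=zr_0$ and $u_j=z\Delta_j^{(0)}$, Eq. (3) also gives

$$
u_j(u_j+\varepsilon)=\varepsilon+c_{j0}u_j,\qquad z^2=\varepsilon+u_1+2u_2 .
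$$

A pole at zero would require a branch with $z,r_0\to0$. By the first equation each $u_j$ tends to $0$ or $c_{j0}$, and by the second both tend to $0$. Then $u_j=-\varepsilon/c_{j0}+O(\varepsilon^2)$, so $z^2=O(\varepsilon^2)=O(z^2r_0^2)$. This is impossible.

**Eight blocks with the same measure and different isolated eigenvalues.** We adapt Schwenk's idea of exchanging limbs [13]. Take a $17$-regular core made of two equal halves, in which each vertex has $j$ neighbours in the opposite half, where $1\le j\le4$.

- To each vertex of the first half, attach two three-vertex paths by an endpoint.
- To each vertex of the second half, attach one leaf, and one three-vertex path by its midpoint.

This gives eight blocks. They are distinguished by their degrees and those of their neighbours, so no coarser partition is equitable.

The two attachments contribute the same self-energy,

$$
\Sigma(z)=\frac{2(z^2-1)}{z(z^2-2)}=\frac1z+\frac z{z^2-2}.
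$$

The variance of every core vertex is therefore the Kesten–McKay resolvent evaluated at $z-\Sigma(z)$. The other variances are obtained from it by formulas that do not involve $j$. So $\mu$, including its atoms, is independent of $j$.

The function $z-\Sigma(z)$ increases from $-\infty$ to $\infty$ on $(\sqrt2,\infty)$. In this interval the block eigenvalues are the points where it equals $17$ or $17-2j$. The support of $\mu$ ends where it equals $2\sqrt{16}=8$. The four ensembles thus have the same limiting measure and four different second block eigenvalues, all outside its support.

## 5. Conclusions

The appearance of $\lambda_\pm$ in the denominator of (1) reflects a property of every ensemble with two linked blocks of different degrees. Both block eigenvalues are poles of the continued resolvent, whether or not they are separated from the bulk. When both degrees are at least two, the physical solution continues to all other solutions of the cavity equations, and the poles are given by an explicit list.

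Within this two-block class the limiting spectral measure determines all four connectivity parameters. For mean degree at least two, so does the shape of its continuous part. A benchmark density therefore identifies a single two-block core-periphery ensemble, whereas with three blocks different ensembles can share the same shape. We leave open whether the full measure, atoms included, determines a three-block ensemble with distinct degrees.
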